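# COMPUTING STEADY STATES OF THE SEMICONDUCTOR EQUATIONS IS PPAD-HARD AT EVERY POSITIVE BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary drift-diffusion system on a rectangle with two contacts, constant mobilities and no recombination. The input is the rectangle and a piecewise constant doping profile. For every fixed rational bias $V>0$, approximating the electron quasi-Fermi level of some steady state to within $V/10$ is PPAD-hard, and solving the five-point Scharfetter–Gummel equations to an inverse polynomial residual is PPAD-complete. Hence no Newton-like method solves all such devices in polynomial time, unless all of PPAD can be solved in polynomial time. Unconditionally, there are devices with exponentially many steady states, and devices on which short-step continuation in the bias takes exponentially many steps.

## 1. Introduction.

The steady states of a semiconductor device are described by the elliptic system

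$$-\Delta u+e^{u-v}-\iota e^{w-u}=k,\tag{1.1a}$$

$$\nabla\cdot(e^{u-v}\nabla v)=0,\tag{1.1b}$$

$$\nabla\cdot(e^{w-u}\nabla w)=0.\tag{1.1c}$$

Here $u$ is the electrostatic potential, $v$ and $w$ are the quasi-Fermi levels of electrons and holes, and $k$ is the doping. Potentials are measured in thermal voltages. The usual bipolar model has $\iota=1$ and the unipolar model has $\iota=0$. Our results hold for both.

With this system in view, Bank and Rose [1] studied a damped Newton method and a pseudo-time method. They showed that suitable parameters give global and quadratic convergence for uniformly monotone mappings, the first method also requiring a gradient mapping. This covers (1.1a) with $v$ and $w$ frozen. The coupled system was taken up in [3], using the approximate Newton framework of [2], whose global convergence theorem assumes a bound on the inverse Jacobian.

The oracle complexity of smooth monotone equations is now essentially known [11], [22]. Much less is known about (1.1), which is not monotone. A steady state exists at every bias. Uniqueness, and convergence of Gummel's iteration [9], are known when the bias is below a threshold that depends on the device; see [10], [12], [13]. Multiple steady states have been found numerically and asymptotically in special structures [14], [19], [21]. Multiplicity alone does not make it difficult to find one solution. The question behind [1] therefore remains: is there a choice of parameters, or any other method, that finds a steady state of every device in polynomial time?

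We show that there is none, unless every problem in PPAD can be solved in polynomial time. PPAD is Papadimitriou's class of search problems [17], whose complete problems include approximating Brouwer fixed points and Nash equilibria [5]. The result holds on a rectangle with two contacts and for every fixed rational bias $V>0$, however small. At $V=0$, by contrast, (1.1) reduces to the convex problem (1.1a). We know of no earlier complexity lower bound for (1.1).

It is no surprise that circuits built from transistors, oxide and several layers of metal can compute. Our devices consist of one material in one plane, so their current paths cannot cross. The bias may also be far below the thermal voltage, where an ordinary inverter has gain less than one [20]. The construction has to overcome both restrictions using the doping alone.

In § 2 we define the devices and their discretization. In § 3 we show that a suitable doping makes every steady state obey Kirchhoff's law for a prescribed planar network, with conductances controlled by distant nodes. This combines the network approximation of high contrast media [4] with electrostatic control of a potential barrier, as in the static induction transistor [16].

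In § 4 we build from such networks a comparator of arbitrarily high gain. Its principle is amplification by majority vote, familiar from reliable computation [15]. Section 5 contains the main theorems, obtained by reduction from the Pure-Circuit problem of [6]. In § 6 we give two results that need no complexity hypothesis.

## 2. Devices and steady states.

A *device* is a rectangle $\Omega$ made of $N_1\times N_2$ square *pixels* of side $1/L$, where $L$ is an integer, together with an integer value of $k$ on each pixel. The bottom side $\Gamma_0$ and the top side $\Gamma_1$ are the contacts. We require $k$ to have one and the same positive value on all pixels touching them. The *size* of the device is

$$N=N_1N_2+L+\max|k|.$$

Thus all data may be written in unary.

At bias $b\ge0$ we impose the Ohmic contact conditions

$$v=w=0\ \text{ on }\Gamma_0,\qquad v=w=b\ \text{ on }\Gamma_1,\qquad e^{u-v}-\iota e^{w-u}=k\ \text{ on }\Gamma_0\cup\Gamma_1.\tag{2.1}$$

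These prescribe a constant value of $u$ on each contact. Normal derivatives vanish on the other two sides. A *steady state* is a weak solution with $u,v,w\in H^1\cap L^\infty$.

Equations (1.1b) and (1.1c) can be written as

$$\nabla\cdot(e^u\nabla e^{-v})=0,\qquad \nabla\cdot(e^{-u}\nabla e^{w})=0.\tag{2.2}$$

Hence $0\le v,w\le b$ by the maximum principle.

Given any $v,w$ with values in $[0,b]$, solve the monotone equation (1.1a) for $u$, and then solve the linear equations (2.2) for a new pair $(\hat v,\hat w)$. This defines the Gummel map $G(v,w)=(\hat v,\hat w)$. It is a continuous compact self-map of $\{0\le v,w\le b\}\subset L^2\times L^2$, and its fixed points are the steady states. They exist by Schauder's theorem; see [10], [12].

The Scharfetter–Gummel scheme [18], [3] has its nodes at the corners of the pixels. Let $C_i$ be the control volume of node $i$, and $k_i$ the mean of $k$ over it. For neighboring nodes put $\tau_{ij}=1/2$ if the edge $ij$ lies on $\partial\Omega$, and $\tau_{ij}=1$ otherwise. Define

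$$M(s,t)=\Big(\int_0^1e^{-(1-\alpha)s-\alpha t}\,d\alpha\Big)^{-1},$$

which lies between $e^s$ and $e^t$. The values at contact nodes are given by (2.1). At each other node the equations are

$$|C_i|^{-1}\sum_j\tau_{ij}(u_i-u_j)+e^{u_i-v_i}-\iota e^{w_i-u_i}-k_i=0,\tag{2.3a}$$

$$\sum_j\tau_{ij}M(u_i,u_j)(e^{-v_j}-e^{-v_i})=0,\tag{2.3b}$$

$$\sum_j\tau_{ij}M(-u_i,-u_j)(e^{w_i}-e^{w_j})=0.\tag{2.3c}$$

An *approximate solution* is a set of nodal values with $0\le v_i,w_i\le b$ for which every left side in (2.3) has modulus at most $N^{-2}$.

## 3. Layouts.

We will prescribe an equilibrium potential $u_0$ and read off the doping from (1.1a). Electrons flow freely where $u_0$ is large and are blocked where it is very negative. If the device is small enough, the carrier charge is negligible except at a few spots where $u_0$ is larger still. These spots act as electrodes. Their fields pass through the intervening current paths, and this allows signals to cross in the plane.

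Let $D$ be a multiple of 8. Divide a rectangle $R=(0,W)\times(0,H)$ with integer sides into unit squares, called *cells*. Declare each cell a *conductor*, a *barrier* or an *insulator*. A *net* is a maximal set of conductors connected through common sides. Certain horizontal lines of cells are designated as *rows*. We call this arrangement a *layout* if the following conditions hold.

(i) The lowest and highest lines of cells are conductors and belong to two different nets, the *contact nets*. All other cells along the vertical sides of $R$ are insulators. Distinct nets do not touch, even at a corner.

(ii) Each barrier $B$ has conductors of two different nets on two opposite sides, and its other six neighbors are insulators. It carries a number $\beta_B$.

(iii) Every barrier lies in a row. Each row contains one distinguished conductor, its *electrode*. The rows are at distance at least $D/2$ from each other and from the top and bottom of $R$.

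In this section $b$ and the $|\beta_B|$ are bounded by a fixed constant, while $W$ and $H/D$ are bounded by a fixed multiple of a parameter $m\ge1$. The letters $C,c$ denote positive constants independent of $m$ and $D$. We write $X\lesssim Y$, or $X=O(Y)$, when $|X|\le Cm^cY$. We assume that $D$ exceeds a sufficiently large polynomial in $m$, and set

$$\eta=1/D,\qquad T=D^3,\qquad h=D^{-10}.$$

Neighborhoods are taken in the maximum norm. For a cell $Q$, let $Q^\circ$ be the concentric square of side $1-2\eta$.

Define $u_c$ by $e^{u_c}-\iota e^{-u_c}=T$, so that $T\le e^{u_c}\le T+1$. Let $U$ equal $u_c$ on conductors, $\beta_B$ on each barrier $B$, and $-\log T$ on insulators. There is one exception: $U=2\log T$ on the concentric square of side $1/2$ in each electrode.

Extend $U$ by reflection, and convolve it in each variable with $\eta^{-1}\rho(\cdot/\eta)$, where $\rho(t)=\frac{35}{32}(1-t^2)_+^3$. Call the result $u_0$, and put

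$$\sigma=e^{u_0},\qquad k_0=-T^2\Delta u_0+\sigma-\iota/\sigma.\tag{3.1}$$

At each point, $u_0$ is an average of the values of $U$ within distance $\eta$. In particular $1/T\le\sigma\le T^2$. Near the contacts $u_0=u_c$, and near the vertical sides $u_0$ depends only on $y$.

The derivatives of $u_0$ of order $l\le3$ are bounded by $CD^l\log D$. Hence $k_0$ has Lipschitz constant at most $CD^9\log D$. On each pixel of side $h$ we can therefore compute an integer $k$ such that

$$|k-k_0|\le1,$$

with $k=T$ next to the contacts. Shrinking $R$ by the factor $T$ gives a device. Its size, and the time needed to construct it, are polynomial in $m$ and $D$.

We continue to use the coordinates of $R$. The only effect is to replace $\Delta$ in (1.1a) by $T^2\Delta$. The function $z=u-u_0$ then satisfies

$$-T^2\Delta z+\sigma(e^{z-v}-1)-\iota\sigma^{-1}(e^{w-z}-1)=k-k_0.\tag{3.2}$$

It equals $0$ on $\Gamma_0$ and $b$ on $\Gamma_1$, and has zero normal derivative on the vertical sides.

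We need one test function for each net $\mathcal N$. Let $\Sigma$ be the closed $\eta$-neighborhood of all conductors and barriers. Set $\varphi_{\mathcal N}=1$ on the $\eta$-neighborhood of $\mathcal N$, and $\varphi_{\mathcal N}=0$ on those of the other nets. On the $\eta$-neighborhood of a barrier $B$, let $\varphi_{\mathcal N}$ depend only on the coordinate along which $B$ joins its nets, and interpolate linearly across $B^\circ$.

By (i) and (ii), this defines a function on $\Sigma$ with Lipschitz constant at most $C$. Extend it to $R$ with the same constant and with values in $[0,1]$. Outside $\Sigma$ we have $\sigma=1/T$. At points of $\Sigma$ where $\nabla\varphi_{\mathcal N}\ne0$, only a barrier and insulators lie within distance $\eta$, so $\sigma\le C$. Since $|R|\lesssim D$,

$$\int_R\sigma|\nabla\varphi_{\mathcal N}|^2\lesssim1.\tag{3.3}$$

**LEMMA 1.** *Let $0\le v,w\le b$, let $z$ solve (3.2), and let $(\hat v,\hat w)=G(v,w)$. Then $-1\le z\le b+1$ and $\int_R\sigma|\nabla\hat v|^2\lesssim1$.*

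*Proof.* The zero order part of (3.2) is increasing in $z$. It is nonnegative for $z\ge b$ and nonpositive for $z\le0$. The function $\psi=2y(H-y)/T^2$ satisfies $0\le\psi\le1$ and $-T^2\Delta\psi=4$. Thus $b+\psi$ is a supersolution and $-\psi$ is a subsolution, which proves the first claim.

It follows that $e^u=\sigma e^z$ is within a constant factor of $\sigma$. The function $e^{-\hat v}$ minimizes $\int e^u|\nabla\nu|^2$ among all $\nu$ with its contact values. Compare it with $1+(e^{-b}-1)\varphi_{\rm top}$, where $\varphi_{\rm top}$ belongs to the upper contact net, and use (3.3). □

Call $v\in H^1$ *admissible* if it has the contact values (2.1), lies in $[0,b]$, and satisfies $\int_R\sigma|\nabla v|^2\le E$. Here $E\lesssim1$ is fixed large enough that every $\hat v$ in Lemma 1 is admissible. In particular, the $v$ of every steady state is admissible.

The *level* $[v]_{\mathcal N}$ of a contact net is its contact value. For any other net, choose one of its cells $Q$, and let $[v]_{\mathcal N}$ be the mean of $v$ over $Q^\circ$.

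**LEMMA 2.** *If $v$ is admissible and $Q$ is any cell of a net $\mathcal N$, then*

$$\|v-[v]_{\mathcal N}\|_{H^1(Q^\circ)}\lesssim D^{-1/2}.$$

*Proof.* Let $Q,Q'$ be conductors with a common side. On the convex hull of $Q^\circ\cup Q'^\circ$ we have $\sigma\ge T$, so the $L^2$ norm of $\nabla v$ there is $O(T^{-1/2})$. By Poincaré's inequality, $v$ is within $O(T^{-1/2})$ of its mean in $H^1(Q^\circ)$, and its means over $Q^\circ$ and $Q'^\circ$ differ by $O(T^{-1/2})$. The same argument compares the mean in a cell touching a contact with the contact value. A net has $O(D)$ cells, and $DT^{-1/2}=D^{-1/2}$. □

For a row $r$, let $\zeta_r$ be the level of the net that contains its electrode. The next lemma shows that the electrode controls the potential along its entire row.

**LEMMA 3.** *Let $v$ be admissible, $0\le w\le b$, and let $z$ solve (3.2). Then $\|z-\zeta_r\|_{L^2(r)}\lesssim D^{-1/2}$ for every row $r$.*

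*Proof.* Let $z^*$ be the continuous function of $y$ that equals $\zeta_r$ on each row $r$, has the contact values of $z$, and is linear in the gaps. By (iii),

$$\int_R|\nabla z^*|^2\lesssim1/D.$$

Test (3.2) with $z-z^*$, which is bounded by Lemma 1. The hole term and the right side contribute $O(T|R|)=O(TD)$. So does the electron term outside the squares $Q_r^\circ$, where $Q_r$ is the electrode of row $r$, because $\sigma\le T+1$ there.

Since $z-v$ is bounded, on $Q_r^\circ$ we have

$$(e^{z-v}-1)(z-\zeta_r)\ge c(z-v)^2-C(v-\zeta_r)^2.\tag{3.4}$$

Also $\sigma\le T^2$, with equality on the concentric square $P_r\subset Q_r$ of side $1/4$. Dividing by $T^2$ and using Lemma 2, we obtain

$$\int_R|\nabla z|^2+\sum_r\int_{P_r}(z-v)^2\lesssim\int_R|\nabla z^*|^2+\sum_r\int_{Q_r^\circ}(v-\zeta_r)^2+\frac DT\lesssim\frac1D.$$

By Lemma 2 again, $\int_{P_r}(z-\zeta_r)^2\lesssim1/D$. Poincaré's inequality on the row, a rectangle with sides $W$ and $1$, completes the proof. □

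Write $\zeta_B=\zeta_r$ when the barrier $B$ lies in row $r$. We can now state Kirchhoff's law for the layout.

**PROPOSITION 1.** *Let $v$ be admissible, $0\le w\le b$, and $(\hat v,\hat w)=G(v,w)$. For every net $\mathcal N$ other than the contact nets,*

$$\sum_B e^{\beta_B+\zeta_B}\big(e^{-[\hat v]_{\mathcal N}}-e^{-[\hat v]_{\mathcal N_B}}\big)=O(D^{-1/2}).\tag{3.5}$$

*The sum is over the barriers adjacent to $\mathcal N$, the net on the other side of $B$ is $\mathcal N_B$, and $\zeta_B$ is computed from $v$.*

*Proof.* Put $\nu=e^{-\hat v}$ and $\varphi=\varphi_{\mathcal N}$. Then

$$\int_R\sigma e^z\,\nabla\nu\cdot\nabla\varphi=0,\qquad \int_R\sigma|\nabla\nu|^2\lesssim1.$$

By the Cauchy–Schwarz inequality, the part of the first integral outside $\Sigma$ is $O((|R|/T)^{1/2})=O(1/D)$. Inside $\Sigma$, the gradient of $\varphi$ is supported on the squares $B^\circ$ of the adjacent barriers and on strips along their sides. The strips have area $O(\eta)$, and $\sigma\le C$ on them. They contribute $O(\eta^{1/2})$.

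On $B^\circ$ we have $\sigma=e^{\beta_B}$. Let $t$ be the coordinate directed from $\mathcal N_B$ toward $\mathcal N$. By Lemma 3, the contribution of $B^\circ$ is

$$\frac{e^{\beta_B+\zeta_B}}{1-2\eta}\int_{B^\circ}\partial_t\nu+O(D^{-1/2}).$$

Let $Q$ and $Q'$ be the conductors at the ends of $B$. The two gaps between $B^\circ$ and the squares $Q^\circ,Q'^\circ$ have area $O(\eta)$, and $\sigma\ge c$ on them. Adding them to the domain of integration changes the last integral by $O(\eta^{1/2})$. The enlarged integral is the difference of the integrals of $\nu$ over the facing sides of $Q^\circ$ and $Q'^\circ$. By Lemma 2 for $\hat v$ and the trace inequality, it equals

$$(1-2\eta)\big(e^{-[\hat v]_{\mathcal N}}-e^{-[\hat v]_{\mathcal N_B}}\big)+O(D^{-1/2}).$$

Summing over $B$ gives (3.5). □

The same argument applies to the scheme.

**LEMMA 4.** *Every approximate solution of (2.3) for the device of a layout satisfies (3.5) with $\hat v=v$. Levels are computed from the piecewise linear interpolant of $v$.*

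*Proof.* Cut each pixel along a diagonal. Identify the nodal vectors $z=u-u_0$, $v$ and $\nu=e^{-v}$ with their piecewise linear interpolants. For any nodal vector $\varphi$,

$$\sum_{\text{edges}}\tau_{ij}M(u_i,u_j)(\nu_i-\nu_j)(\varphi_i-\varphi_j)=\int_R(a_1\nu_x\varphi_x+a_2\nu_y\varphi_y),$$

where on each triangle $a_1$ and $a_2$ are the values of $M$ on its horizontal and vertical sides. With $M$ replaced by 1, this is the Dirichlet form.

The zero order terms of (2.3a) correspond to the trapezoidal rule on the pixels. Applied to the square of a piecewise linear function, this rule is within constant factors of the integral over any union of pixels. All the sets used above are such unions.

By the bound on the third derivatives of $u_0$, the vector $z$ satisfies the five-point form of (3.2) with a right side of modulus at most 3, the residual included. The five-point operator is exact on $\psi$. The discrete maximum principle therefore gives $-1\le z\le b+1$. Since $h|\nabla u_0|\le1$, the coefficients $a_1,a_2$ are within constant factors of $\sigma$.

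Each $\varphi_{\mathcal N}$ equals its interpolant on $\Sigma$, and elsewhere the interpolant has bounded gradient. There are at most $4N$ nodes, so testing (2.3b) with a vector bounded by 1 introduces a residual error of at most $4/N\lesssim1/D$. Testing with $\nu-1-(e^{-b}-1)\varphi_{\rm top}$ gives

$$\int_R\sigma\big(|\nabla\nu|^2+|\nabla v|^2\big)\lesssim1.$$

Thus the estimate of Lemma 2 holds for $v$. Comparison of nodal values gives the same estimate for $\nu-e^{-[v]_{\mathcal N}}$.

The proof of Lemma 3 is unchanged, since $z^*$ is piecewise linear on the mesh and (3.4) can be applied at the nodes. Finally, on a triangle in $B^\circ$,

$$|a_l-e^{\beta_B+\zeta_B}|\le C\max|z_i-\zeta_B|,\qquad l=1,2,$$

with the maximum taken over its vertices. Hence $\|a_l-e^{\beta_B+\zeta_B}\|_{L^2(B^\circ)}\lesssim D^{-1/2}$, and the proof of Proposition 1 applies. □

## 4. Comparators.

From now on we fix a rational $V>0$ and put $\varepsilon=V/100$. A *circuit* is a list of gates $g=1,\dots,m$, each given by a triple $(\theta,p,q)$. Here $\theta$ is rational with $|\theta|\le V$, and $p,q\in\{0,\dots,m\}$ are the inputs. The index $0$ denotes ground. Feedback is allowed.

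Let $\xi,\hat\xi\in[0,b]^{m+1}$ have $\xi_0=\hat\xi_0=0$. We say that $\hat\xi$ is a *response* to $\xi$ if, for each gate $g=(\theta,p,q)$,

$$\begin{aligned}\theta+\xi_p-\xi_q\ge\varepsilon\quad&\Longrightarrow\quad\hat\xi_g\ge b-\varepsilon,\\ \theta+\xi_p-\xi_q\le-\varepsilon\quad&\Longrightarrow\quad\hat\xi_g\le\varepsilon.\end{aligned}\tag{4.1}$$

If $\xi$ is a response to itself, we say that it *satisfies* the circuit.

We realize a gate by an $n\times n$ grid of resistors whose conductances grow geometrically away from one corner. The value of $e^{-v}$ at that corner is then nearly the expected outcome of a walk that moves up or to the right. The inputs set the odds of the two moves, and the law of large numbers supplies the gain.

**PROPOSITION 2.** *From a circuit with $m$ gates one can construct, in polynomial time, a layout whose device has size polynomial in $m$. Each gate $g$ has a net of its own, whose level we denote by $\xi_g(v)$. For every $b\in[0,V]$ the following hold.*

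(a) *If $v$ is admissible, $0\le w\le b$ and $(\hat v,\hat w)=G(v,w)$, then $\xi(\hat v)$ is a response to $\xi(v)$.*

(b) *For every steady state, and for every approximate solution of (2.3), $\xi(v)$ satisfies the circuit.*

*Proof.* Let $\delta=\varepsilon e^{-V}/2$. Choose $n$ so that, in $2n-1$ independent trials with success probability at least $(1+e^{-\varepsilon})^{-1}>1/2$, at least $n$ succeed with probability at least $1-\delta$. Choose an integer $\kappa\ge\max(1,4n/\delta)$. These constants depend only on $V$.

Place $2nm$ rows at heights $D,2D,\dots,2nmD$, and take $H=(2nm+1)D$. Place $m(n+2)+1$ vertical lines of cells, called *tracks*, four cells apart and away from the sides of $R$.

Each gate receives $2n$ consecutive rows, numbered locally $0,\dots,2n-1$ from below. It also receives $n+2$ consecutive tracks, numbered locally $-1,0,\dots,n$ from the left. No row or track belongs to two gates. For the gate $g=(\theta,p,q)$, lay conductors as follows.

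1. For $0\le i<n$, fill track $i$ from row $0$ up to the top of $R$. Replace its cell in each odd row of the gate by a barrier.
2. Fill track $n$ from the bottom of $R$ up to row $2n-2$.
3. Fill each even row of the gate from track $0$ to track $n$. Replace the cell midway between each pair of consecutive tracks by a barrier.
4. Fill track $-1$ from the lowest to the highest row of the whole layout, and extend the conductors of row $0$ to meet it. This track is *bus* $g$.

Fill the one remaining track from the bottom of $R$ to the highest row, and call it bus $0$. Fill the lowest and highest lines of cells. All other cells are insulators. In the odd rows of gate $g$ put the electrode on bus $p$, and in its even rows put it on bus $q$. Conditions (i)–(iii) hold.

For $0\le i,j<n$, let $(i,j)$ denote the net at the intersection of track $i$ and row $2j$. It is joined by barriers to $(i,j+1)$ and $(i+1,j)$, where $(i,n)$ means the upper contact net and $(n,j)$ the lower one. Give these two barriers the values

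$$\beta=(i+j)\log\kappa+\theta\qquad\text{and}\qquad\beta=(i+j)\log\kappa,$$

respectively. The net $(0,0)$ contains bus $g$, and its level is $\xi_g$.

Put

$$X(i,j)=\exp(-[\hat v]_{(i,j)}),\qquad A_1=e^{\theta+\xi_p(v)},\qquad A_2=e^{\xi_q(v)},\qquad \pi=\frac{A_1}{A_1+A_2}.$$

In (3.5) for the net $(i,j)$, the barriers above and to the right have conductances $\kappa^{i+j}A_1$ and $\kappa^{i+j}A_2$. Those below and to the left, when present, have conductances smaller by the factor $\kappa$. Divide by $\kappa^{i+j}(A_1+A_2)\ge1$. Taking $D$ to be a sufficiently large polynomial in $m$, we obtain

$$|X(i,j)-\pi X(i,j+1)-(1-\pi)X(i+1,j)|\le\frac1\kappa+O(D^{-1/2})\le\frac2\kappa.\tag{4.2}$$

The boundary values are $X(i,n)=e^{-b}$ and $X(n,j)=1$.

Consider the walk from $(0,0)$ that moves up with probability $\pi$ and to the right otherwise. It reaches the boundary in at most $2n-1$ steps. The probability $\Pi$ that it ends at $j=n$ is the probability of at least $n$ successes in $2n-1$ trials. Iterating (4.2) gives

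$$|X(0,0)-\Pi e^{-b}-(1-\Pi)|\le4n/\kappa\le\delta.$$

If $\theta+\xi_p-\xi_q\ge\varepsilon$, then $\Pi\ge1-\delta$, and so $|X(0,0)-e^{-b}|\le2\delta$. If $\theta+\xi_p-\xi_q\le-\varepsilon$, then $\Pi\le\delta$, and so $|X(0,0)-1|\le2\delta$. The logarithm has Lipschitz constant $e^V$ on $[e^{-V},1]$, and $2\delta e^V=\varepsilon$. This proves (a).

Part (b) follows for steady states because they are fixed points of $G$. For approximate solutions, use Lemma 4 in place of Proposition 1. □

## 5. The complexity of steady states.

An instance of Pure-Circuit consists of finitely many variables, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every variable, subject to the following rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is $0$ or $1$. If the input is $0$ or $1$, both outputs equal it.

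Deligkas, Fearnley, Hollender and Melissourgos [6] proved that finding a solution is PPAD-complete.

**THEOREM 1.** *Fix a rational $V>0$ and $\iota\in\{0,1\}$. The following problem is PPAD-hard. Given a device, produce a rational number for each pixel such that, for some steady state with bias $V$, every number is within $V/10$ of the mean of $v$ over its pixel.*

*Proof.* Given an instance of Pure-Circuit, we form a circuit with one gate for each variable and one auxiliary gate for each NOR. The outputs $j,l$ of a PURIFY with input $i$ become

$$j=(-V/3,\ i,\ 0),\qquad l=(-2V/3,\ i,\ 0).$$

A NOR with inputs $i,j$ and output $l$ becomes

$$a=(V/2,\ 0,\ j),\qquad l=(-V/2,\ a,\ i),$$

where $a$ is the auxiliary gate. Construct the device of Proposition 2.

Each $\xi_g$ is a mean over a union of pixels. A valid answer therefore yields numbers $\tilde\xi_g$ within $0.1V$ of a vector $\xi$ that satisfies the circuit with $b=V$. Assign $1$ to a variable if $\tilde\xi_g\ge0.89V$, assign $0$ if $\tilde\xi_g\le0.11V$, and assign $\bot$ otherwise.

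Call a gate *high* if $\xi_g\ge0.99V$ and *low* if $\xi_g\le0.01V$. High gates receive $1$ and low gates receive $0$. Conversely, the value $1$ implies $\xi_g\ge0.79V$, and the value $0$ implies $\xi_g\le0.21V$.

Consider a PURIFY. By (4.1), $j$ is high if $\xi_i\ge V/2$, and $l$ is low if $\xi_i\le V/2$. If $i$ has the value $1$, both outputs are high. If it has the value $0$, both are low.

Consider a NOR, and put $s=-V/2+\xi_a-\xi_i$. If both inputs have the value $0$, then $a$ is high and $s\ge0.28V$, so $l$ is high. If $i$ has the value $1$, then $s\le-0.29V$. If $j$ has the value $1$, then $a$ is low and $s\le-0.49V$. In both cases $l$ is low. The assignment is therefore a solution of the instance. □

For the scheme we can also prove the matching upper bound. We use the following standard fact [17], [7]. Suppose that $F$ maps a rational box into itself, can be evaluated in polynomial time, and has a Lipschitz bound of polynomial bit length. Then finding $X$ with $\|F(X)-X\|_\infty\le\delta$, where $\delta$ is given in binary, is in PPAD.

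**THEOREM 2.** *Fix a rational $V>0$ and $\iota\in\{0,1\}$. Given a device, finding an approximate solution of (2.3) with bias $V$ and rational values at the noncontact nodes is PPAD-complete.*

*Proof.* Hardness follows from Proposition 2(b) and the proof of Theorem 1.

For membership, let $H_\Omega\le N$ be the height of $\Omega$, and let $y_i$ be the height of node $i$. Consider the box

$$-\tfrac12(N+1)\,y_i(H_\Omega-y_i)\le u_i\le V+N,\qquad 0\le v_i,w_i\le V.$$

The contact values satisfy these inequalities. Let $f(X)$ be the vector of left sides in (2.3). We claim that each component of $f$ is nonpositive on the lower face of its own variable and nonnegative on the upper face.

For (2.3b) and (2.3c) this is immediate. On the upper face of $u_i$, the difference term in (2.3a) is nonnegative, and $e^{u_i-v_i}\ge N+1\ge k_i+\iota e^{w_i-u_i}$. On the lower face, the difference term is at most $-(N+1)$, while $e^{u_i-v_i}\le1$ and $-k_i\le N$. This proves the claim.

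On the box, $f$ has a Lipschitz bound $K\ge1$ in the maximum norm, with $\log K$ polynomial in $N$. Let $F(X)$ be the projection of $X-f(X)$ onto the box, and suppose that $\|F(X)-X\|_\infty\le\delta$.

If the projection does not alter coordinate $i$, then $|f_i(X)|\le\delta$. If it moves that coordinate to the lower face, then $f_i(X)>0$ and $X$ is within $\delta$ of that face. The claim then gives $f_i(X)\le K\delta$. The upper face is treated in the same way. Thus $\delta=N^{-2}/K$ yields an approximate solution.

Finally, replace the exponentials, including the one in the definition of $M$, by Taylor polynomials of polynomial degree, and replace the contact values by rational approximations. This makes $F$ computable in polynomial time while changing it by less than $\delta/2$. Apply the cited fact with tolerance $\delta/2$. □

**COROLLARY 1.** *Fix a rational $V>0$. Consider any iteration for (2.3) whose starting point and steps can each be computed in time polynomial in $N$. Unless every problem in PPAD can be solved in polynomial time, the iteration cannot reach an approximate solution in polynomially many steps for every device.*

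This applies to both methods of [1], under any polynomial time rule for selecting their parameters. It applies equally to Gummel's iteration, multilevel methods and continuation.

## 6. Multiplicity and continuation.

A common way to reach a prescribed bias is to follow solutions from thermal equilibrium. Path following is known to be costly for general fixed point problems [8]. Proposition 2 shows that it can be exponentially slow for (1.1).

**THEOREM 3.** *Fix a rational $V>0$ and $\iota\in\{0,1\}$. For every $m$ there are devices of size polynomial in $m$ with the following properties.*

(a) *The first device has at least $2^m$ steady states with bias $V$.*

(b) *For the second device, consider any finite sequence of steady states with biases in $[0,V]$, beginning at bias $0$ and ending at bias $V$. If $v$ changes by at most $V/25$ in the maximum norm between consecutive members, then the sequence has more than $2^m$ members. The same holds for approximate solutions of (2.3).*

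*Proof.* For (a), take the gates $g=(-V/2,g,0)$, $1\le g\le m$. For each $g$ choose $I_g=[0,\varepsilon]$ or $I_g=[V-\varepsilon,V]$. Let $\mathcal K$ consist of the pairs $(v,w)$ with $v$ admissible, $0\le w\le V$, and $\xi_g(v)\in I_g$ for all $g$. This set is convex and closed in $L^2\times L^2$.

To see that it is nonempty, take a linear combination of the $\varphi_{\mathcal N}$ with the required levels and truncate it to $[0,V]$. By (3.3) this function is admissible, provided the bound $E\lesssim1$ was chosen large enough.

By Lemma 1 and Proposition 2(a), $G$ maps $\mathcal K$ into itself. Schauder's theorem gives a steady state in each of these $2^m$ disjoint sets.

For (b), discard all members up to and including the last one with bias below $0.9V$. The remaining sequence has $b\ge0.9V$ throughout, and it begins with $b<0.94V$. Now call a gate high if its level is at least $0.89V$, and low if its level is at most $0.01V$.

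Take the gates $1=(V/2,0,0)$ and $2=(-0.95V,1,0)$. By (4.1), $b-\varepsilon\le\xi_1\le b$. Hence gate 2 is low at the beginning of the remaining sequence and high at its end.

Given a gate $g$, append the gates

$$a=(-V/3,\ g,\ 0),\qquad a'=(-2V/3,\ g,\ 0),\qquad g^+=(-V/2,\ a,\ a').$$

If $g$ is low then $a$ is low, and if $g$ is high then $a'$ is high. In either case $g^+$ is low. If $\xi_g\in[0.4V,0.6V]$, then $a$ is high and $a'$ is low, so $g^+$ is high.

Levels change by at most $V/25$ in one step. Each passage of $g$ between low and high therefore visits $[0.4V,0.6V]$, and so contains two passages of $g^+$. Apply this construction $m$ times, starting from gate 2. The last gate makes at least $2^m$ nonoverlapping passages. □

We close with the limits of these results. They concern the worst case. The rectangles are long and thin, and the doping, although polynomially bounded, is far more elaborate than in a manufactured device. For the differential equations we have proved hardness only; completeness is proved for the scheme.

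There is no conflict with the uniqueness theorems for small bias, since their threshold depends on the device, whereas here the device is chosen after $V$. Unless PPAD is solvable in polynomial time, a polynomial bound for a Newton-like method applied to (1.1) must use information about the device beyond its size and the smallness of a fixed bias.
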